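\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\blue}{\mathsf{b}}
\newcommand{\red}{\mathsf{r}}
\newcommand{\dlo}{\underline{d}}
\newcommand{\dhi}{\overline{d}}
\newcommand{\VoI}{\mathrm{VoI}}
\newcommand{\VCI}{V_{\mathrm{CI}}}
\newcommand{\Vr}{V_{\mathrm{1S}\red}}
\newcommand{\Vb}{V_{\mathrm{1S}\blue}}
\newcommand{\Vtwo}{V_{\mathrm{2S}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Write}{\mathrm{Write}}
\newcommand{\Read}{\mathrm{Read}}

\title{\LARGE \bf Limits of Efficient Counter Deception\\ in Adversarial Graph Traversal Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

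\begin{document}
\maketitle

\begin{abstract}
We study what can be computed efficiently in the adversarial graph traversal game of Rostobaya, Berneburg and Shishika when the number $n$ of types is part of the input.
Their algorithm starts from two default strategies, which confine the value to an interval, and reaches an $\epsilon$-Nash equilibrium in finite time.
We show that, unless $\mathsf{P}=\mathsf{PSPACE}$, no polynomial-time algorithm can always shorten this interval by more than a fraction $n^{\eta-1}$, for any fixed $\eta\in(0,1)$.
On our instances, guessing the opponent's type already removes a fraction $1/n$.
For one-sided games whose edge costs vary by at most a fixed factor, we find the largest possible Value of Information.
Distinguishing zero from $1-n^{\eta-1}$ times this bound is $\mathsf{PSPACE}$-hard when the adversary's capability is hidden, and $\mathsf{NP}$-hard when the agent's goal is hidden.
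Finally, the two-sided value remains $\mathsf{PSPACE}$-hard to approximate when both one-sided values are given.
All hardness results hold even if attacks are irreversible and only raise costs.
\end{abstract}

\section{Introduction}
\noindent
A player who is unsure of the opponent's type has two simple options.
It can prepare for the worst case, or it can guess the type and act as if the guess were right.
Counter-deception aims to do better than both, by hedging across types and by learning from the opponent's actions.
Whether this advantage can be obtained in practice depends on the cost of computing it.

We ask this question for the \emph{Adversarial Graph Traversal} (AGT) game, in which a mobile agent (Blue) travels to a goal while an adversary (Red) changes edge costs~\cite{berneburg}.
Rostobaya, Berneburg and Shishika~\cite{source} made Blue's goal and Red's capability private.
They adapted the Extensive-Form Double Oracle (XDO) algorithm~\cite{xdo} by starting it from two default strategies, proved that it terminates with an $\epsilon$-Nash equilibrium ($\epsilon$-NE), and measured deception by the \emph{Value of Information} (VoI).
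Their analysis leaves open whether finite time can be improved to polynomial time, and how large VoI can be.

Existing hardness results do not settle these questions.
The closest work is by Asta and Avni~\cite{asta}, who study graph games in which a hidden type restricts the opponent's moves.
They show that winning against every type is $\mathsf{NP}$-complete or $\mathsf{PSPACE}$-complete, depending on the variant.
For multi-environment Markov decision processes, almost-sure reachability is $\mathsf{PSPACE}$-complete~\cite{vegt}, and approximating the value to a precision given in the input is intractable~\cite{bordais}.
Hardness is also known for a related notion of the value of information in extensive-form problems~\cite{berker}.
None of this excludes a fast algorithm that captures most of the benefit of counter-deception in the AGT game.

We show that, in the worst case and under standard complexity assumptions, a fast algorithm can certify almost none of this benefit.
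The difficulty is to prove this when attacks are mild.
If Red could raise a cost without limit, one rare failure could be magnified into a large loss.
When costs change by at most a factor of, say, two, the uninformed player must instead be made to fail against nearly all types at once.

The contributions of this paper are:
(i) sharp upper bounds on VoI in one-sided games with bounded cost changes;
(ii) $\mathsf{PSPACE}$-hardness of distinguishing perfect counter-deception from counter-deception at most $n^\eta$ times as effective as guessing, when Red has $n$ types;
(iii) $\mathsf{NP}$-hardness of the same gap when Blue has $n$ goals, and a polylogarithmic version under the Exponential Time Hypothesis (ETH); and
(iv) $\mathsf{PSPACE}$-hardness of locating the two-sided value between the two one-sided values, with only two Blue types.

\section{Problem Formulation}
\noindent
We first recall the game of~\cite{source} and then define the quantities to be approximated.

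\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, and $\F_n$ is the field with $n$ elements.
Logarithms are in base two.
The \emph{density} of a subset is its size divided by the size of the ambient set.

\subsection{Incomplete-information Game \cite{source}}
\noindent
There are finitely many terrains $G^k=(\mathcal V,\mathcal E,w^k)$, which share a directed graph and have positive rational edge weights.
The players alternate, starting with Blue at node $p_0$ in terrain $G_0$.
Blue crosses one edge and pays its current weight.
Red then selects the next terrain by moving along its action graph, whose nodes are the terrains and which has all self-loops.

Each player has a private type, drawn independently from a known prior.
Red's type determines its action graph.
Blue's type determines its goal set, which is reachable from every node.
All actions are observed, and the game ends when Blue enters its goal set.
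Blue minimizes and Red maximizes the expected total cost.
An instance lists all terrains, action graphs and goal sets explicitly.

We denote the value by $V$.
We write $\VCI$ for the value when both types are announced at the start, $V_{\mathrm{1S}i}$ when only player $i$'s type stays private, and $\Vtwo=V$ when both stay private.
In \emph{Red's game} Blue has a single type, and in \emph{Blue's game} Red has a single type.
In these games $n\geq2$ is the number of types of the informed player, and VoI is respectively
\[
\VoI(\red)=\frac{V-\VCI}{\VCI},\qquad \VoI(\blue)=\frac{\VCI-V}{\VCI}.
\]

\begin{definition}[Stretch]
A game has stretch at most $\lambda$ if $w^k(e)\leq\lambda w^l(e)$ for all edges $e$ and terrains $k,l$.
It is $\lambda$-irreversible if, in addition, the priors are uniform, each goal set is one node, no Red move lowers a weight, and the action graphs have no cycles other than self-loops.
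\end{definition}

\subsection{Default Strategies}
\noindent
Red's default strategy never changes the terrain.
Blue's default strategy follows a shortest path for the weights $\bar w=\max_k w^k$.
Let $\dlo$ and $\dhi$ be the expected distances from $p_0$ to the goal set in $G_0$ and under $\bar w$, respectively.
The two defaults guarantee
\[
\dlo\leq V\leq \dhi .
\]

\begin{definition}[Score]
Suppose $\dlo<\dhi$. The score of the uninformed player is $s=(\dhi-V)/(\dhi-\dlo)$ in Red's game and $s=(V-\dlo)/(\dhi-\dlo)$ in Blue's game.
\end{definition}

Thus $s=0$ means that this player cannot improve on the bound given by its default strategy, and $s=1$ means that it gains the whole interval.

\section{Reduction Method}
\noindent
Our reductions first build a finite turn-based game and then realize it as an AGT game.
We state the published results that we use and then describe the second step.

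\subsection{Known Tools}
\noindent
In a \emph{quantifier game}, players $\exists$ and $\forall$ assign Boolean variables in a fixed order, each variable having a fixed owner.

\begin{fact}[Condon, Feigenbaum, Lund and Shor~\cite{cfls}]\label{f:cfls}
There is a constant $r$ for which the following is $\mathsf{PSPACE}$-hard.
Given a quantifier game and a list of individually satisfiable constraints on $r$ variables each, distinguish \emph{yes} instances, where $\exists$ can ensure that all constraints hold, from \emph{no} instances, where $\forall$ can ensure that at least half fail.
\end{fact}

This is their theorem $\mathsf{PSPACE}=\mathsf{PCD}(\log n,1)$, with one constraint for each random string of the verifier.
An unsatisfiable constraint identifies a no instance, so such inputs can be excluded.

\begin{fact}[Zuckerman~\cite{zuckerman}]\label{f:zuck}
For each $\delta\in(0,1)$ there are constants $c_\delta,\beta_\delta>0$ and, for all large $N$, polynomial-time computable maps $E:\{0,1\}^N\times[D]\to\{0,1\}^m$ with $D\leq c_\delta N$ and $m\geq\beta_\delta N$ that have the following property.
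For any sets $B_1,\dots,B_D$ of density less than $1/2$, at most $2^{\delta N}$ strings $\theta$ satisfy $E(\theta,i)\in B_i$ for all $i$.
\end{fact}

\begin{fact}[Guruswami, Umans and Vadhan~\cite{guv}]\label{f:guv}
For all $\nu\geq2$ and even $k\leq\nu$ there are polynomial-time computable maps $E:\{0,1\}^\nu\times[D]\to\{0,1\}^{k/2}$ with $D=\nu^{O(1)}$ that have the following property.
For any set $B$ of density at most $1/2$, fewer than $2^k$ strings $x$ satisfy $E(x,i)\in B$ for all $i$.
\end{fact}

Fact~\ref{f:zuck} is the hitting property of the strong dispersers of linear degree in~\cite{zuckerman}.
Fact~\ref{f:guv} is the hitting property of the extractors in~\cite{guv}, taken with error $1/4$.

\subsection{From Arenas to AGT Games}\label{sec:embed}
\noindent
An \emph{arena} is a finite rooted acyclic graph.
Each non-sink node belongs to one player, who selects a successor.
A Red move may be permitted only to certain Red types, provided that every type has some move.
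Each node $v$ carries an \emph{exit set} $X(v)$ of goals, which is empty unless stated otherwise.

By adding a step counter and forced moves, we assume that all root-to-sink paths have the same length $T$ and that the exit sets at depths $1$ and $T$ are empty.
Let $Q$ be the maximum out-degree.
We list the successors of a Blue node $v$ as $v^1,\dots,v^Q$, with repetitions if necessary.

Fix an integer $n\geq2$, tolls $0=\tau_1\leq\dots\leq\tau_T$, and
\begin{equation}\label{eq:par}
L=nT,\qquad 0<\Delta\leq(\lambda-1)(1-1/n)L .
\end{equation}

\paragraph*{Terrain graph}
The nodes are $p_0$, the goals, and a \emph{ladder} of nodes $(t,a)\in[T]\times[Q]$, where $t$ is the layer and $a$ is the column.
Edges of weight $1$ lead from $p_0$ to all of layer $1$, and from every node of layer $t<T$ to all of layer $t+1$.
Edges of constant weight $L+\Delta$ lead from $p_0$ to every goal and between any two goals.
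Finally, there is an edge called a \emph{door} from every ladder node to every goal.
A door in layer $t$ has weight $L-t+\tau_t$ when \emph{open}, and $\Delta$ more when \emph{closed}.

\paragraph*{Terrains}
The terrain $G_0$ is associated with the root and has all doors open.
For each arena node $v$ of depth $t\geq1$ and each $a\in[Q]$, there is a terrain $G(v,a)$ associated with $v$.
Its closed doors are those in layers less than $t$, and those from $(t,a)$ to goals outside $X(v)$.

\paragraph*{Action graphs}
From a terrain associated with $v$, Red may stay or switch to some $G(v',a')$.
If $v$ is a Blue node, the switch requires $v'=v^{a'}$.
If $v$ is a Red node, it requires that $v'$ be a successor permitted to Red's type.
A Red move is \emph{faithful} if it is a switch in which $a'$ is Blue's current column.

\begin{lemma}\label{lem:embed}
With uniform priors, this game is $\lambda$-irreversible and has $\dlo=L$ and $\dhi=L+\Delta$. Moreover:

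(a) While Red is faithful, the terrains trace a play $v_0,v_1,\dots$ of the arena, in which Blue's columns decide the moves at Blue nodes.
If Blue has goal $g$ and leaves the ladder from layer $t$, its total cost is at least $L+\tau_t+\Delta\mathbf 1[g\notin X(v_t)]$, with equality if it takes the door to $g$.

(b) If Red's first unfaithful move occurs while Blue is in layer $t$, every Blue type can finish with total cost $L+\tau_t$.
\end{lemma}

\begin{proof}
Every switch increases the depth and keeps closed doors closed.
An open door has weight at least $L-T=(1-1/n)L$, so \eqref{eq:par} bounds the stretch by $\lambda$.
Reaching layer $t$ costs $t$, and passing through a wrong goal adds at least $L+\Delta$.
This gives (a) and $\dlo=L$.
Every door is closed in some terrain of depth $T$, so $\dhi=L+\Delta$.
In (b), Red either remains at depth $t-1$ or names the wrong column.
In both cases all doors at Blue's node are open.
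\end{proof}

\section{Theoretical Results}
\noindent
Fix a rational $\lambda>1$ and a constant $\eta\in(0,1)$.
We first bound VoI by analyzing a player who guesses.
We then show that it is hard to tell whether VoI is zero or almost at this bound.

\subsection{Value of Information}
\noindent
Define
\[
M^\red=(\lambda-1)\Big(1-\frac1n\Big),\qquad M^\blue=\Big(1-\frac1\lambda\Big)\Big(1-\frac1n\Big).
\]

\begin{prop}\label{prop:guess}
For any prior and stretch at most $\lambda$, we have $\VoI(\red)\leq M^\red$ in Red's game and $\VoI(\blue)\leq M^\blue$ in Blue's game. Neither bound can be lowered.
\end{prop}

\begin{proof}
Let $\rho_\theta$ be the prior of type $\theta$ and $v_\theta$ the value when $\theta$ is announced.
That game is turn-based with positive costs, so it has pure optimal strategies~\cite{khachiyan}.

In Red's game, let Blue use its optimal strategy against $\theta$.
From the first Red move that is illegal for $\theta$, Blue pretends that Red stays forever.
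The pretended play is legal for $\theta$ and costs at most $v_\theta$.
The true cost is at most $\lambda v_\theta$, and at most $v_\theta$ if the type is $\theta$.
Hence $V\leq v_\theta(\lambda-(\lambda-1)\rho_\theta)$ for every $\theta$.
The function $f(\rho)=\rho/(\lambda-(\lambda-1)\rho)$ is convex on $[0,1]$, so
\[
\VCI\geq V\sum_\theta f(\rho_\theta)\geq Vnf(1/n)=\frac{V}{1+M^\red}.
\]

In Blue's game, let Red guess a type uniformly and play optimally against it.
Type $\theta$ pays at least $v_\theta$ if the guess is right.
Otherwise it pays at least $1/\lambda$ times its distance under $\bar w$, and hence at least $v_\theta/\lambda$.
Thus $V\geq(1-M^\blue)\VCI$.
Section~\ref{sec:examples} shows that both bounds are sharp.
\end{proof}

\subsection{Hidden Capability}

\begin{theorem}\label{th:red}
For $\lambda$-irreversible Red's games with $\VCI=\dlo$, it is $\mathsf{PSPACE}$-hard to distinguish the following cases:

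(i) $s=1$ and $\VoI(\red)=0$;

(ii) $1/n\leq s\leq n^{\eta-1}$ and $\VoI(\red)\geq(1-n^{\eta-1})M^\red$.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

In case (i) Blue completely neutralizes Red's secret.
In case (ii) its best strategy gains at most $n^\eta$ times what guessing guarantees.
The construction forces Red to make moves that each rule out a few types.
These moves reveal enough for Blue to pass a later test in a yes instance, but they reveal little in total.

\subsection{Hidden Goal}
\noindent
All Blue types have the same available moves, so Blue cannot be forced to rule out types.
This case needs a different construction.

\begin{theorem}\label{th:blue}
For $\lambda$-irreversible Blue's games with $\VCI=\dhi$, it is $\mathsf{NP}$-hard to distinguish the following cases:

(i) $s=1$ and $\VoI(\blue)=0$;

(ii) $1/n\leq s\leq n^{\eta-1}$ and $\VoI(\blue)\geq(1-n^{\eta-1})M^\blue$.

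\noindent
Under ETH~\cite{eth}, there is an absolute constant $C$ such that no polynomial-time algorithm distinguishes them even when $n^{\eta-1}$ is replaced by $(\log n)^C/n$.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

Here Blue passes through a sequence of phases, and pays a toll for each chance that its door is open.
If a given formula is satisfiable, Red can make every chance worth no more than its toll.
Otherwise the tolls double from phase to phase while the bound on the number of remaining types halves, so the average type pays very little.

The two theorems limit any improvement of the finite-time guarantee in~\cite{source}.

\begin{corollary}\label{cor:alg}
Consider $\lambda$-irreversible one-sided games with $\dlo<\dhi$.

(a) Unless $\mathsf P=\mathsf{PSPACE}$, no polynomial-time algorithm always returns an interval that contains $V$ and has length less than $(1-n^{\eta-1})(\dhi-\dlo)$.

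(b) Fix $\alpha<1/2$. Unless $\mathsf P=\mathsf{PSPACE}$, no polynomial-time algorithm always returns an $\epsilon$-NE with $\epsilon=\alpha(\dhi-\dlo)$, together with its expected cost.

(c) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time rule that maps the game and the history to Red's next move guarantees cost at least $\dlo+2n^{\eta-1}(\dhi-\dlo)$ in all Blue's games with $V=\dhi$.
\end{corollary}

\begin{proof}
For the games of Theorem~\ref{th:red}, an interval as in (a) contains $\dlo$ exactly in case (i).
For (b), the cost of an $\epsilon$-NE is within $\epsilon$ of $V$, and the reduction can take $n$ so large that $2\alpha<1-n^{\eta-1}$.

For (c), the proof of Theorem~\ref{th:blue} gives a polynomial-time Blue strategy that holds the expected cost to at most $\dlo+n^{\eta-1}(\dhi-\dlo)$ in case (ii).
Simulate the rule against this strategy, treating illegal moves as staying.
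Realized costs are at most a polynomial multiple of $\dhi-\dlo$.
Polynomially many samples therefore distinguish the two cases.
\end{proof}

The constant $1/2$ is the threshold for estimating the value, since the midpoint of $[\dlo,\dhi]$ has error at most $(\dhi-\dlo)/2$.

\subsection{Two-sided Incomplete Information}
\noindent
A player can ignore information, so $\Vb\leq\Vtwo\leq\Vr$.
One might hope that the one-sided values, which serve as benchmarks in~\cite{source}, help to locate $\Vtwo$ more precisely.

\begin{theorem}\label{th:two}
Consider $\lambda$-irreversible games with two Blue types and $n$ Red types, where $\VCI$ and $\Vb<\Vr$ are given with the input.
It is $\mathsf{PSPACE}$-hard to distinguish $\Vtwo=\Vb$ from
$\Vtwo\geq\Vr-n^{\eta-1}(\Vr-\Vb)$.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

\section{Illustration}\label{sec:examples}
\noindent
The first two examples show that Proposition~\ref{prop:guess} is sharp.
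The third describes the games of Theorem~\ref{th:two} in terms of VoI.

\subsection{Red's Game}
\noindent
Blue starts by taking an edge of cost $\xi>0$ to one of $n$ junctions.
Each junction has one road, of cost $1$, to the goal.
Red type $\theta$ can raise every road except the $\theta$-th to cost $\lambda$.
Then $\VCI=1+\xi$.
An uninformed Blue can only guess, so $V=1+\xi+M^\red$.
Hence $\VoI(\red)\to M^\red$ as $\xi\to0$.

\subsection{Blue's Game}
\noindent
Blue starts by taking an edge of cost $\xi$ to a hub, which has a road of cost $1$ to each of $n$ equally likely goals.
Edges between goals cost $\lambda$.
Red can raise one road of its choice to cost $\lambda$, once.
Then $\VCI=\lambda+\xi$ and $V=1+\xi+(\lambda-1)/n$.
Hence $\VoI(\blue)\to M^\blue$ as $\xi\to0$.

\subsection{Two-sided Game}
\noindent
Take $\lambda=2$ in the proof of Theorem~\ref{th:two}, divide costs by $L$, and let $n\to\infty$.
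All instances have $\VCI=\Vr=2$ and $\Vb=1.5$.
In the one-sided games, Blue's secret therefore has VoI $0.25$, the largest possible for two goals, and Red's secret has VoI $0$.

The two-sided VoI is $(\Vr-\Vtwo)/\Vr$ for Blue's type and $(\Vtwo-\Vb)/\Vb$ for Red's type.
In a yes instance $\Vtwo=1.5$, and neither VoI changes.
In a no instance $\Vtwo\to2$, so Blue's VoI falls to $0$ and Red's rises to $1/3$.
Proposition~2 of~\cite{source} says that these two changes have opposite signs.
Here one player can lose essentially the whole value of its secret, and detecting this is $\mathsf{PSPACE}$-hard.

\section{Conclusion}
\noindent
We showed that, when the number of types is part of the input, the default strategies of~\cite{source} give almost the best worst-case bounds on the value that polynomial time allows, unless $\mathsf P=\mathsf{PSPACE}$.
We also found the range of one-sided VoI under bounded stretch, and showed that its two ends are hard to tell apart.
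Our hardness results do not cover games in which both players have a fixed number of types.
For hidden goals we proved $\mathsf{NP}$-hardness only, and the exact complexity of that gap problem remains open.

\appendix

\subsection{Proof of Theorem~\ref{th:red}}
\noindent
We reduce from Fact~\ref{f:cfls}.
The outline follows the hardness proofs for Max Clique~\cite{hastad,zuckerman}: we build a test that reveals very little compared with its rejection probability, and repeat it along a disperser.

\paragraph*{Parameters}
Let $\delta=\eta/2$.
Choose a constant integer $q\geq2$ with $(q/(q-1))^{c_\delta}\leq2^{\delta}$, and let $j=4rq$.
A \emph{slot} is a pair consisting of a constraint and one of its $r$ argument positions.
It \emph{carries} the variable in that position.
Let $P$ be the set of slots.

A \emph{register} is a sequence $\ell=((p_1,b_1),\dots,(p_j,b_j))$ of slots and bits.
Its \emph{address} is $(p_1,\dots,p_j)$ and its \emph{pattern} is $(b_1,\dots,b_j)$.
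A \emph{key} is a pair $(\pi,h)$ with $\pi\in P^j$ and $h:\{0,1\}^j\to[q]$.
For $e\in[q]$, the key \emph{matches} $(\ell,e)$ if $\ell$ has address $\pi$ and $h$ maps the pattern of $\ell$ to $e$.
The set $\Sigma$ of keys has polynomial size $|P|^jq^{2^j}$.

Take a sufficiently large $N=O(\log|\Sigma|)$ with $\beta_\delta N\geq\log|\Sigma|$.
Red's types are the $n=2^N$ strings $\theta\in\{0,1\}^N$.
For $i\in[D]$, let $\sigma_i(\theta)$ be the key numbered $E(\theta,i)$ modulo $|\Sigma|$, where $E$ is from Fact~\ref{f:zuck}.
Since $2^m\geq|\Sigma|$, taking preimages under this reduction at most doubles densities.
Therefore, for any sets $A_1,\dots,A_D\subseteq\Sigma$ of density less than $1/4$,
\begin{equation}\label{eq:disp}
|\{\theta:\sigma_i(\theta)\in A_i\text{ for all }i\}|\leq n^{\delta}.
\end{equation}

\paragraph*{Arena}
We define two recursive procedures.
For a proper prefix $w$ of a register they are as follows.
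\begin{itemize}
\item $\Write(w)$: The quantifier game is played, with Blue as $\exists$ and Red as $\forall$.
When a variable receives the value $b$, call $\Write(w,(p,b))$ for every slot $p$ that carries it.
Afterwards, for each constraint, Blue names a satisfying $r$-tuple.
For each slot $p$ of that constraint, call $\Read(w,(p,b))$, where $b$ is the corresponding entry of the tuple.
\item $\Read(w)$: For each slot $p$, Blue names a bit $b$, and $\Read(w,(p,b))$ is called.
\end{itemize}
For a full register $\ell$ they are as follows.
\begin{itemize}
\item $\Write(\ell)$: Red names a symbol $e\in[q]$. This is permitted only if its key does not match $(\ell,e)$.
\item $\Read(\ell)$: Blue names a symbol $e\in[q]$. Red may always continue. If its key matches $(\ell,e)$, it may instead \emph{stop} the play by moving to a sink.
\end{itemize}
The arena has $D$ rounds.
Round $i$ is one call of $\Write$ on the empty prefix, during which type $\theta$ has key $\sigma_i(\theta)$.
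After the last round comes a node $v^*$ whose exit set is Blue's single goal.

An arena node records the round and the call stack.
The stack has at most $j+1$ frames, each with a constant number of indices and symbols.
Assignments are not recorded, so the arena has polynomial size.
By induction on the prefix length, each round writes exactly one prefix for each sequence of at most $j$ slots.
Likewise, $\Read(w)$ reads exactly one register of each address that extends the slots of $w$.

Apply Lemma~\ref{lem:embed} with zero tolls and $\Delta=M^\red L$.
Blue pays $L$ if it can surely reach $v^*$ in the arena.
A Blue player who knows $\theta$ can do so by always naming a symbol that does not match.
Hence $\VCI=L=\dlo$ and $\VoI(\red)=(1-s)M^\red$.
A wrong guess of $\theta$ costs at most $L+\Delta$, so guessing gives $s\geq1/n$.

\paragraph*{Yes instances}
Blue follows a winning strategy in every quantifier game and names the true tuples.
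In $\Read(w)$ it names the bits assigned during $\Write(w)$.
By induction, every prefix that is read has already been written in the same round, so this strategy is well defined.
In $\Read(\ell)$ Blue repeats the symbol that Red named in $\Write(\ell)$.
Red's key cannot match it, so Red can never stop.
Hence $V=L$ and $s=1$.

\paragraph*{No instances}
Red plays faithfully.
In every quantifier game, all types use the same pure strategy, which makes at least half of the constraints fail.
In $\Write(\ell)$, Red chooses uniformly among the permitted symbols.
It stops whenever it may.
Blue then pays at least $L+\Delta$ unless the play reaches $v^*$.
It suffices to bound the probability of this event for each pure Blue strategy in the arena.

Fix such a strategy.
Consider a reference experiment in which Red plays the quantifier games as above, but chooses every symbol uniformly from $[q]$ and never stops.
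Let $\mu$ be the resulting distribution on complete plays $\omega$.
Let $A_i(\omega)$ be the set of keys that match none of the pairs $(\ell,e)$ named by either player in round $i$.

We claim that $A_i(\omega)$ has density less than $1/4$ whenever $\mu(\omega)>0$.
Draw an address $\pi=(p_1,\dots,p_j)$ uniformly.
Let $(b_1,\dots,b_j)$ be the pattern of the register written at this address in round $i$, and let $w_l$ be the prefix of length $l$ of that register.
Call level $l$ \emph{bad} if $\Write(w_{l-1})$ calls $\Read(w_{l-1},(p_l,1-b_l))$.
This event depends only on $p_1,\dots,p_l$.
For each failed constraint, Blue's tuple differs from the assigned one in some slot.
Hence, given $p_1,\dots,p_{l-1}$, level $l$ is bad with probability at least $1/(2r)$.

If level $l$ is bad, the round reads a register with address $\pi$ whose pattern first differs from $(b_1,\dots,b_j)$ in position $l$.
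Different bad levels thus give different patterns, and each of them forbids a value of $h$ on that pattern.
A uniform $h$ avoids these values with probability $(1-1/q)^{Z}$, where $Z$ is the number of bad levels.
Conditioning on one level at a time, the density of $A_i(\omega)$ is at most
\[
\mathbb E\big[(1-1/q)^{Z}\big]\leq\Big(1-\frac1{2rq}\Big)^{j}\leq \exp(-2)<\frac14 .
\]

Now return to the true game.
Type $\theta$ can produce $\omega$ only if $\sigma_i(\theta)\in A_i(\omega)$ for all $i$.
In each round, exactly one written register has the address of its key.
At that register it chooses among $q-1$ symbols, and elsewhere among $q$.
It therefore produces $\omega$ with probability at most
\[
\mu(\omega)\Big(\frac{q}{q-1}\Big)^{D}\leq\mu(\omega)\,n^{\delta}.
\]
By \eqref{eq:disp}, at most $n^\delta$ types can produce a given $\omega$.
Summing over $\omega$ and averaging over $\theta$, the play reaches $v^*$ with probability at most $n^{2\delta-1}=n^{\eta-1}$.
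Hence $s\leq n^{\eta-1}$. \qed

\subsection{Proof of Theorem~\ref{th:blue}}
\noindent
We reduce from 3SAT through monotone circuits, that is, circuits of AND and OR gates.
We identify an input with the set $R$ of its true coordinates.
The smallest accepted set is known to be hard to approximate~\cite{dinur,chlamtac}.
We need a version that also controls how many coordinates an accepted set can omit, at every scale.

The proof draws on several known ideas: dispersers for minimum-weight problems~\cite{umans}, monotone computation on a decoded sparse input~\cite{marx}, two-point sampling~\cite{chor}, and identifying a polynomial in a short list by one evaluation~\cite{stv}.

\begin{lemma}\label{lem:circuit}
There is an absolute constant $c$ with the following property.
Let $\varphi$ be a nonempty 3CNF formula with $\nu$ variables, and let $2\leq u\leq n$ be powers of two with $n^4\leq2^\nu$.
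In time polynomial in $\nu$, $|\varphi|$ and $n$, one can construct a monotone circuit $C_u$ without constants, with inputs indexed by $\F_n$, such that:

(a) $C_u$ accepts $\F_n\setminus\{0\}$;

(b) if $\varphi$ is satisfiable, $C_u$ accepts a set of size at most $\nu^cn/u$;

(c) otherwise, every accepted set omits fewer than $u$ elements.
\end{lemma}

\begin{proof}
\emph{Encoding.}
Take $E$ from Fact~\ref{f:guv} with $k=4\log n$, and read its outputs as pairs $(\alpha,\beta)\in\F_n^2$.
Fix $H\subseteq\F_n$ of size $2n/u$.
For $x\in\{0,1\}^\nu$, let $S(x)$ be the union of the sets $\alpha H+\beta$ over the $D$ pairs $(\alpha,\beta)=E(x,i)$.
Then $1\leq|S(x)|\leq2Dn/u$.
Define $\Lambda(R)=\{x:S(x)\subseteq R\}$.

Suppose that $R$ omits at least $u$ elements.
For uniform $(\alpha,\beta)$, the points $\alpha y+\beta$ with $y\in H$ are uniform and pairwise independent.
The number of them outside $R$ has mean at least $2$ and variance at most its mean.
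By Chebyshev's inequality, $\alpha H+\beta\subseteq R$ with probability at most $1/2$.
Fact~\ref{f:guv} then gives
\begin{equation}\label{eq:list}
|\Lambda(R)|<n^4 .
\end{equation}

\emph{Circuit.}
A \emph{bundle} $Y$ consists of wires $Y_{l,b}$ for $l\in[\nu]$ and $b\in\{0,1\}$.
It \emph{holds} $x$ if $Y_{l,b}=\mathbf 1[x_l=b]$ for all $l,b$, and it is \emph{empty} if all its wires are $0$.
For each $\theta\in\F_n$, take a polynomial-size circuit for $\mathbf 1[\theta\notin S(x)]$ and push its negations to the inputs.
This gives a monotone circuit $N_\theta(Y)$ that is correct whenever $Y$ holds $x$.
Consequently
\[
F(Y)=\bigwedge_{\theta\in\F_n}\big(\mathbf 1[\theta\in R]\vee N_\theta(Y)\big)
\]
is monotone in $Y$ and $R$, and equals $\mathbf 1[x\in\Lambda(R)]$ whenever $Y$ holds $x$.

Let $\mathbb K$ be a field with $\nu n^8\leq|\mathbb K|\leq2\nu n^8$, and put $f_z(x)=\sum_{l}x_lz^l$ for $z\in\mathbb K$.
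We build bundles $Y(z,i,h)$ for $z,h\in\mathbb K$ and $0\leq i\leq\nu$.
The bundle $Y(z,0,0)$ holds the zero string, and $Y(z,0,h)$ is empty for $h\neq0$.
For $i\geq1$ and $b\in\{0,1\}$, let $Z^b$ be a copy of $Y'=Y(z,i-1,h-bz^i)$, except that $Z^b_{i,b}=Y'_{i,0}$ and $Z^b_{i,1-b}=0$.
Set, wire by wire,
\[
Y(z,i,h)=\big(Z^0\wedge F(Z^0)\big)\vee\big(Z^1\wedge F(Z^1)\big).
\]
Let $\varphi(Y)$ be $\varphi$ with each literal replaced by its wire in $Y$. Define
\[
C_u=\Big(\bigwedge_{z}\bigvee_{h}\varphi\big(Y(z,\nu,h)\big)\Big)\vee\bigwedge_{\theta\neq0}\mathbf 1[\theta\in R].
\]
This circuit has polynomial size, and its second term gives (a).

\emph{Proof of (b).}
Let $x$ satisfy $\varphi$, and let $x^{(i)}$ be $x$ with all bits after the $i$-th set to zero.
Take $R=\bigcup_{i=1}^\nu S(x^{(i)})$.
Its size is at most $2\nu Dn/u\leq\nu^cn/u$ for a suitable constant $c$.
Fix $z$.
By induction on $i$ and monotonicity of $F$, all wires that encode $x^{(i)}$ are $1$ in $Y(z,i,f_z(x^{(i)}))$.
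Thus $\varphi(Y(z,\nu,f_z(x)))=1$ for every $z$, and $R$ is accepted.

\emph{Proof of (c).}
Suppose that $R$ omits at least $u$ elements.
Since $u\geq2$, the second term of $C_u$ is $0$.
Two distinct strings have the same value of $f_z$ for at most $\nu$ choices of $z$.
By \eqref{eq:list}, some $z$ makes $f_z$ injective on $\Lambda(R)$.

For this $z$ and $i\geq1$, we claim that $Y(z,i,h)$ is either empty or holds a string $x\in\Lambda(R)$ with $f_z(x)=h$ and zeros after position $i$.
By induction, or by definition when $i=1$, each $Z^b$ is either empty or holds a string with $f_z$-value $h$, with $i$-th bit $b$, and with zeros afterwards.
An empty $Z^b$ contributes nothing, and a nonempty one contributes exactly when its string is in $\Lambda(R)$.
Both cannot contribute, because their strings would be distinct elements of $\Lambda(R)$ with equal $f_z$-value.
This proves the claim.

An empty bundle gives $\varphi(Y)=0$.
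So if $R$ is accepted, then $\Lambda(R)$ contains a satisfying assignment, which proves (c).
The same argument shows that $C_u$ always rejects $\emptyset$, because $\Lambda(\emptyset)=\emptyset$.
Hence $C_u$ is not constant, and its constant wires can be eliminated.
\end{proof}

\paragraph*{Arena}
Let $n\geq4$ be a power of two with $n^4\leq2^\nu$, and index Blue's goals by $\F_n$.
There are $J=\log n-1$ phases.
Put $u_j=n/2^j$ and $\kappa_j=\nu^c/u_j$.

Phase $j$ begins with Red naming a shift $y_j\in\F_n$, which the arena stores until the phase ends.
The players then perform $n$ \emph{descents} of $C_{u_j}$.
A descent starts at the output gate.
Red selects a child at each OR gate and Blue selects a child at each AND gate, until an input $\theta$ is reached.
The arena node for this input has exit set $\{\theta+y_j\}$.
We pad the descents to equal length, so that the depth determines the phase.

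The toll throughout phase $j$ is $\Delta(\kappa_1+\dots+\kappa_j)$.
An initial forced move forms phase $0$, with toll zero, and a final forced move is counted in phase $J$.
Apply Lemma~\ref{lem:embed} with $\Delta=LM^\blue/(1-M^\blue)$.
Condition \eqref{eq:par} holds because $1-M^\blue\geq1/\lambda$.

If $C_{u_j}$ accepts $R$, then Red can keep every descent on gates that are true on $R$.
All exits of phase $j$ then lie in $R+y_j$.
A Red player who knows the goal $\theta$ takes $R=\F_n\setminus\{0\}$ and $y_j=\theta$, and never offers an exit to $\theta$.
Hence $\VCI=L+\Delta=\dhi$ and $\VoI(\blue)=(1-s)M^\blue$.
Every play costs at least $L$, so guessing gives $s\geq1/n$.

\paragraph*{Satisfiable formulas}
Red plays faithfully.
In phase $j$ it uses an accepted set $R_j$ with $|R_j|\leq\kappa_jn$ and a fresh uniform shift.
This use of a randomized witness is in the spirit of~\cite{feige}.

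Fix a goal $\theta$ and a pure Blue strategy.
An edge from $p_0$ to a goal costs $L+\Delta$, so suppose that Blue enters the ladder, and let $I$ be the phase in which it leaves.
The event $\{I\geq j\}$ is decided before $y_j$ is drawn. Therefore
\[
\prob(I=j,\ \theta\in R_j+y_j)\leq\kappa_j\,\prob(I\geq j).
\]
The expected toll is $\Delta\sum_{j\geq1}\kappa_j\prob(I\geq j)$.
It is thus at least $\Delta$ times the probability that Blue leaves while its door is open.
By Lemma~\ref{lem:embed}(a), the expected cost is at least $L+\Delta$.
Hence $s=1$.

\paragraph*{Unsatisfiable formulas}
All Blue types move along the ladder by the same rule.
In phase $j$, let $R$ be the set of inputs reached in the earlier descents of this phase.
If $C_{u_j}$ rejects $R$, Blue keeps the next descent on gates that are false on $R$, and so reaches an input outside $R$.
Otherwise it selects the first child at each AND gate.
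The full set is accepted, so $R$ is accepted after $n$ descents.
By Lemma~\ref{lem:circuit}(c), fewer than $u_j$ goals receive no exit during phase $j$.

Each type leaves as soon as its door is open, and at the last layer otherwise.
Fix a pure Red strategy.
All types follow the same play until they leave.
If Red is ever unfaithful, all remaining types leave at once through open doors.
Hence at most $u_{j-1}=2u_j$ types enter phase $j$.
Since $u_J=2$, at most one type uses a closed door.
It follows that
\[
\frac{V-L}{\Delta}\leq\frac1n\Big(1+\sum_{j=1}^J2u_j\kappa_j\Big)=\frac{1+2J\nu^c}{n}\leq\frac{\nu^{c+1}}{n},
\]
where the last step uses $4\log n\leq\nu$.
Thus $s\leq\nu^{c+1}/n$.

\paragraph*{Choice of $n$}
We may assume that $\nu$ is large.
Let $n$ be the least power of two with $n^\eta\geq\nu^{c+1}$.
The reduction is then polynomial and gives $s\leq n^{\eta-1}$.

Alternatively, let $n=2^{\lceil\sqrt\nu\rceil}$, which gives $s\leq(\log n)^{2c+2}/n$.
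A polynomial-time algorithm for this gap would solve 3SAT in time $2^{O(\sqrt\nu)}$, contradicting ETH. \qed

\subsection{Proof of Theorem~\ref{th:two}}
\noindent
Use the arena from the proof of Theorem~\ref{th:red} with two goals $g_1,g_2$.
Make $v^*$ a Red node with empty exit set and two successors, whose exit sets are $\{g_1\}$ and $\{g_2\}$.
Apply Lemma~\ref{lem:embed} with zero tolls and $\Delta=M^\red L$.

If Red knows Blue's goal, it plays faithfully and offers the other goal at $v^*$.
Hence $\VCI=\Vr=L+\Delta$.
If it does not, a fair coin at $v^*$ guarantees it at least $L+\Delta/2$.

Suppose that Blue knows Red's type, or that the instance is a yes instance.
Both Blue types can then reach $v^*$ by the same arena strategy.
Against any pure Red strategy, at least one of them finds an open door, so the expected cost is at most $L+\Delta/2$.
Thus $\Vb=L+\Delta/2$ always, and $\Vtwo=\Vb$ in a yes instance.

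In a no instance, Red uses its strategy from the proof of Theorem~\ref{th:red}, followed by the fair coin.
Each Blue type reaches $v^*$ with probability at most $n^{\eta-1}$.
Hence $\Vtwo\geq L+\Delta-n^{\eta-1}\Delta/2$, which is the stated bound. \qed

{\scriptsize
\begin{thebibliography}{99}
\bibitem{berneburg} J. Berneburg, X. Wang, X. Xiao, and D. Shishika, ``Multi-robot coordination in an adversarial graph-traversal game,'' in \emph{Proc. IROS}, 2025.
\bibitem{source} V. Rostobaya, J. Berneburg, and D. Shishika, ``Deception and counter deception in adversarial graph traversal game,'' arXiv:2605.23129, 2026.
\bibitem{xdo} S. McAleer, J. Lanier, K. Wang, P. Baldi, and R. Fox, ``XDO: A double oracle algorithm for extensive-form games,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{asta} E. Asta and G. Avni, ``Playing against a partially-known opponent,'' arXiv:2611.36347, 2026.
\bibitem{vegt} M. van der Vegt, N. Jansen, and S. Junges, ``Robust almost-sure reachability in multi-environment MDPs,'' arXiv:2301.11296, 2023.
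\bibitem{bordais} B. Bordais and J.-F. Raskin, ``Multi-environment MDPs with prior and universal semantics,'' arXiv:2602.10938, 2026.
\bibitem{berker} R. E. Berker, I. Anagnostides, E. Tewolde, B. H. Zhang, T. Sandholm, and V. Conitzer, ``What you earn from what you learn: Characterization and complexity of the value of information,'' arXiv:2610.19488, 2026.
\bibitem{cfls} A. Condon, J. Feigenbaum, C. Lund, and P. Shor, ``Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions,'' \emph{Chicago J. Theoret. Comput. Sci.}, 1995.
\bibitem{zuckerman} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol.~3, pp.~103--128, 2007.
\bibitem{guv} V. Guruswami, C. Umans, and S. Vadhan, ``Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,'' \emph{J. ACM}, vol.~56, no.~4, 2009.
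\bibitem{khachiyan} L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao, ``On short paths interdiction problems: Total and node-wise limited interdiction,'' \emph{Theory Comput. Syst.}, vol.~43, 2008.
\bibitem{eth} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{hastad} J. H{\aa}stad, ``Clique is hard to approximate within $n^{1-\epsilon}$,'' \emph{Acta Math.}, vol.~182, 1999.
\bibitem{dinur} I. Dinur and S. Safra, ``On the hardness of approximating label-cover,'' \emph{Inf. Process. Lett.}, vol.~89, 2004.
\bibitem{chlamtac} E. Chlamt\'a\v{c}, Y. Makarychev, and A. Vakilian, ``Approximating red-blue set cover and minimum monotone satisfying assignment,'' arXiv:2302.00213, 2023.
\bibitem{umans} C. Umans, ``Hardness of approximating $\Sigma_2^p$ minimization problems,'' in \emph{Proc. FOCS}, 1999.
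\bibitem{marx} D. Marx, ``Completely inapproximable monotone and antimonotone parameterized problems,'' \emph{J. Comput. Syst. Sci.}, vol.~79, 2013.
\bibitem{chor} B. Chor and O. Goldreich, ``On the power of two-point based sampling,'' \emph{J. Complexity}, vol.~5, 1989.
\bibitem{stv} M. Sudan, L. Trevisan, and S. Vadhan, ``Pseudorandom generators without the XOR lemma,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{feige} U. Feige and J. Kilian, ``Zero knowledge and the chromatic number,'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.
\end{thebibliography}
}

\end{document}
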